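# Convergence Analysis of Incremental Algorithms from Every Starting Point: A Hörmander Theorem for Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This report analyzes stochastic approximation with gains $cn^{-\alpha}$, $0<\alpha\le1$, smooth update fields, and bounded finite-dimensional i.i.d. noise, which may take only finitely many values. For bounded runs that accumulate only where Hörmander's bracket condition holds, we prove that the probability of each asymptotic behavior is a lower semicontinuous function of the starting point. Any such behavior that is avoided from a random start with a positive density is therefore avoided from every start. Where the bracket condition holds, it follows that linearly unstable equilibria are almost never limits. For the gain $c/n$, a Borel set of equilibria there, however degenerate, is avoided from all starting points and times exactly when its basin for the averaged differential equation has measure zero.

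## 1 Introduction

Incremental algorithms, such as incremental principal component analysis (PCA) and stochastic gradient descent (SGD), revise an estimate after each sample. They are usually analyzed through the differential equation obtained by averaging the update over the data.

This equation often has unwanted equilibria that attract only a null set of initial points, and one would like to conclude that the algorithm avoids them. Zhang and Weng [1, Section 4.4] argue in this way for candid incremental PCA (CCIPCA): the bad initial points of the equation form a hyperplane, and a start in it is improbable. The argument has two gaps. First, the bad set of the algorithm is random and differs from that of the equation. Second, the start need not have a density. CCIPCA, for example, starts at the first sample [2]. On a finite data set it can then visit only countably many points, about which a statement on null sets says nothing.

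Two remedies have been developed. One assumes that the noise excites an unstable direction at the equilibrium [3][4][5]. The other uses invariant manifolds to show that the bad starts form a null set, as in [6]; a recent pathwise treatment of strict saddles without excitation is [7]. Degenerate saddles have been studied in dimension one [8][9]. For diffusions much more is known: by Hörmander's theorem [10], Lie brackets can supply the directions that the noise lacks. The versions of this principle that we know for other Markov processes draw their smoothness from a density, either in the noise [11] or in the switching times [12]. A finite data set offers no density, and the law of every iterate is purely atomic.

We prove that Hörmander's principle nevertheless holds for the asymptotic behavior of the algorithm. Under the assumptions of Section 2, and where the bracket condition holds, a theorem valid for almost every start is automatically valid for every start. For the gain $c/n$ and runs confined to a compact part of that region, asymptotic probabilities are even infinitely differentiable in the start. Nothing is assumed about the averaged dynamics, and the bracket condition is generic for SGD with three samples in any dimension.

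The proof borrows modified equations from numerical analysis [13], the lifting to a free nilpotent group from [14] and from cubature methods [15][16], and Lindeberg's replacement argument on such groups [17]. Smoothing that occurs only at infinite time is in the spirit of the asymptotic strong Feller property [18]. The new step is an induction in which the errors due to discreteness add up, instead of being amplified by the dynamics.

Section 2 presents the algorithm and the results. Section 3 relates the algorithm to a random walk on a group. Section 4 proves the main theorem, and Section 5 derives the avoidance of equilibria.

## 2 The Algorithm

We consider the recursion

$$x_{n+1}=x_n+\gamma_n\Big(V_0(x_n)+\sum_{a=1}^m\xi_n^aV_a(x_n)\Big)\qquad(1)$$

under the following assumptions.

1. $V_0,\dots,V_m$ are $C^\infty$ vector fields on an open set $D\subset\mathbb R^d$.
2. The vectors $\xi_n\in\mathbb R^m$ are i.i.d. and bounded, with mean zero and identity covariance.
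3. $\gamma_n=cn^{-\alpha}$, where $c>0$ and $0<\alpha\le1$.

SGD with smooth losses and i.i.d. samples or batches from a finite data set has this form: expand the gradient in an orthonormal basis of functions of the batch. So does the first vector of CCIPCA with bounded i.i.d. data $u$. Its gain is $1/n$, and its update field $uu^Tv/\|v\|-v$ is affine in $uu^T$.

We write $\mathbb P_{n,x}$ for the law of the run with $x_n=x$. A run that leaves $D$ is stopped and belongs to none of the events below.

For a word $w=(a_1,\dots,a_l)$ in $\{0,\dots,m\}$ with $a_l\ne0$, put

$$V_w=[V_{a_1},[V_{a_2},\dots,[V_{a_{l-1}},V_{a_l}]\dots]].$$

Let $\mathcal H$ be the open set on which the $V_w$ span $\mathbb R^d$. This is the *bracket condition*. Let $\mathcal B$ be the set of bounded sequences whose limit points all lie in $\mathcal H$.

A Borel set $E$ of sequences is *asymptotic* if $(x_n)\in E$ and $|x_n-y_n|=O(n^{-\beta})$ for some $\beta>0$ imply $(y_n)\in E$. Events concerning the limit, the limit set or limiting time averages are asymptotic.

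**Theorem 2.1** *Let $E\subset\mathcal B$ be asymptotic, and fix $n$.*

*(a) The function $x\mapsto\mathbb P_{n,x}(E)$ is lower semicontinuous on $D$. In particular, if it vanishes on a dense set, it vanishes everywhere.*

*(b) It is continuous at each $x$ with $\mathbb P_{n,x}(\mathcal B)=1$.*

*(c) If $\alpha=1$ and all runs from an open set $W$ almost surely stay in one compact subset of $\mathcal H$, it is $C^\infty$ on $W$.*

Note: tail events cannot replace asymptotic events. Suppose that $\xi_n$ takes finitely many values and the steps are injective. The event of eventually staying in the countable set reachable from $x$ has probability one from $x$, and zero from all but countably many starts. Nor can the bracket condition be dropped. With $V_0(x)=(-x^1,x^2)$ and $V_1=(1,0)$, the runs that converge to the saddle are exactly those started on the first axis.

For a set $B$ of zeros of $V_0$, let $E_B$ be the event that the run converges to a point of $B$. The *basin* of $B$ is the set of initial points from which the solution of $\dot x=V_0(x)$ converges to a point of $B$.

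**Theorem 2.2** *Let $B\subset\mathcal H$ be a Borel set of zeros of $V_0$.*

*(a) If $DV_0$ has an eigenvalue with positive real part at every point of $B$, then $\mathbb P_{n,x}(E_B)=0$ for all $n,x$.*

*(b) If $\alpha=1$, then $\mathbb P_{n,x}(E_B)=0$ for all $n,x$ if and only if the basin of $B$ has Lebesgue measure zero.*

## 3 Relation to a Random Walk on a Group

Fix a compact set $K\subset\mathcal H$ and a compact neighborhood $K'\subset\mathcal H$ of it. Choose $r$ so that the brackets of length at most $r$ span $\mathbb R^d$ on $K'$. We multiply the fields by a cutoff equal to one near $K'$, so that they are defined on $\mathbb R^d$ with compact support. The cutoff is removed in Section 4.4.

Fix $p\ge1$ and put

$$L=\lceil16(p+1)/\alpha\rceil,\qquad M=3r+2L+1.$$

We study a block of $LN$ steps that begins at a large time $n$, where

$$N=\lfloor n^{\alpha/2}\rfloor,\qquad\varepsilon=N^{-1/2},\qquad\delta=\varepsilon^{1/4},\qquad\nu=\varepsilon^{3r+L}.\qquad(2)$$

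Thus $\gamma_n\asymp\varepsilon^4$ and $\delta^L=O(n^{-p-1})$. Constants may depend on the algorithm, $K$, $p$ and the order of a derivative. They never depend on $n$ or the starting point.

We first write one step as a flow in the variables $z=(x,t)$. Put $\gamma(t)=ct^{-\alpha}$. A *symbol of order $\sigma$* is a finite sum of terms $t^{-s}q(\xi)g(x)$, where $s\ge\sigma$, $q$ is a polynomial, and $g$ is a compactly supported smooth field on $\mathbb R^d$.

**Lemma 3.1** *There are bounded, centered, orthonormal functions $\theta^1,\dots,\theta^{m'}$ of $\xi$, with $m'\ge m$, and deterministic fields*

$$X_0=\partial_t+\gamma V_0+R_0,\qquad X_a=\gamma V_a+R_a\quad(1\le a\le m'),$$

*such that the time-one flow of $X_0+\sum_a\theta^aX_a$ agrees with step (1) at time $t$ up to $O(t^{-(M+1)\alpha})$. Here the $R_a$ are symbols of order $2\alpha$, and $V_a=0$ for $a>m$.*

Proof. Let $X$ be a symbol of order $\alpha$. Since $\alpha\le1$, the operator $\partial_t+X\cdot\nabla$ raises orders by at least $\alpha$. By Taylor's formula, its time-one flow moves $x$ by $\mathcal E(X)+O(t^{-(M+1)\alpha})$, where

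$$\mathcal E(X)=\sum_{j=1}^M\frac1{j!}(\partial_t+X\cdot\nabla)^{j-1}X.$$

If $e$ has order $\sigma\ge\alpha$, then $\mathcal E(X+e)-\mathcal E(X)-e$ has order $\sigma+\alpha$.

Put $H=V_0+\sum\xi^aV_a$. Start from $X=\gamma H$, and repeatedly add to $X$ the residual $\gamma H-\mathcal E(X)$. The first residual has order $2\alpha$, and each repetition gains $\alpha$. Stop at order $(M+1)\alpha$.

Finitely many polynomials of $\xi$ occur in $X$. Extend $1,\xi^1,\dots,\xi^m$ to an orthonormal family $1,\theta^1,\dots,\theta^{m'}$ of polynomials that spans them in $L^2$, and expand $\partial_t+X$ in this family. ◁

Let $G$ be the free nilpotent Lie algebra of step $M$ on generators $b_0,\dots,b_{m'}$. We give it a Euclidean norm in which different degrees are orthogonal. It is a group under the Campbell–Hausdorff product, with identity $0$. Let $G_t$ be the set of elements whose $b_0$ coordinate is $t$. Then $G_0$ is an ideal and a normal subgroup, Lebesgue measure is its Haar measure, and the $G_t$ are its cosets. Elements of $G$ also act on functions as left-invariant derivatives.

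Let $\Delta_s$ be the automorphism that multiplies brackets of length $l$ by $s^l$. We call $g$ *moderate* if $\Delta_\varepsilon g$ lies in a bounded set independent of $n$.

Let $\pi$ be the linear map that sends each bracket of length at most $M$ in the $b_a$ to the same bracket in the fields

$$Y_0=NX_0,\qquad Y_a=\sqrt N X_a\quad(a\ge1).$$

Write $z\cdot g$ for the image of $z$ under the time-one flow of $\pi(g)$. For $g\in G_t$ this advances time by exactly $Nt$. We abbreviate the spatial part of $(x,n)\cdot g$ to $x\cdot g$. Finally, define the random walk

$$s_j=\varepsilon^2b_0+\varepsilon\sum_{a\ge1}\theta^a(\xi_{n+j-1})b_a,\qquad S=s_1s_2\cdots s_{LN}\in G_L.$$

**Lemma 3.2** *For moderate $g,g'$, and $z$ with time coordinate in $[n,3n/2]$,*

$$(z\cdot g)\cdot g'=z\cdot(gg')+O(\varepsilon^{M+1}).\qquad(3)$$

*On moderate $g$, all left-invariant derivatives of positive order of $g\mapsto x\cdot g$ are $O(\varepsilon^2)$. If $h\in G_0$ and $|h|\le1$, then $hS$ is moderate, and the run with $x_n=x\cdot h$ satisfies*

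$$x_{n+LN}=x\cdot(hS)+O(\varepsilon^{M-1}).\qquad(4)$$

Proof. Use the coordinates $(x,t/n)$, with $1/2\le t/n\le2$. Because $N^2\le n^\alpha\le n$, the fields $\varepsilon^{-2}Y_a$ are bounded in every $C^j$ norm. Let $\tilde\pi$ be defined from these fields as $\pi$ is from the $Y_a$. Then $\pi(g)=\tilde\pi(\Delta_{\varepsilon^2}g)$, which gives the derivative bounds.

For bounded $g_1,g_2$, compare the flow of $\tilde\pi(\Delta_sg_1)$ followed by that of $\tilde\pi(\Delta_sg_2)$ with the flow of $\tilde\pi(\Delta_s(g_1g_2))$. By the Campbell–Hausdorff formula their Taylor expansions in $s$ agree through degree $M$. Taking $g_1=\Delta_\varepsilon g$, $g_2=\Delta_\varepsilon g'$ and $s=\varepsilon$ gives (3).

Each $\Delta_\varepsilon s_j$ is $O(1/N)$. By the triangle inequality for a left-invariant Riemannian metric, all products $hs_1\cdots s_j$ with $j\le LN$ are moderate. Since $\pi(s_j)=X_0+\sum\theta^aX_a$, Lemma 3.1 and (3) give an error $O(\varepsilon^{M+1})$ per step. There are $L\varepsilon^{-2}$ steps, each with Lipschitz constant $1+O(\varepsilon^4)$, and (4) follows. ◁

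**Lemma 3.3** *There is $c_0>0$ such that, for $x\in K'$ and $|x'-x|\le c_0\varepsilon^{3r}$, we can write $x'=x\cdot h(x')$ with $h(x')\in G_0$ and $|h(x')|\le1$. The map $h$ is smooth, and its derivatives of each order are $O(\varepsilon^{-3r})$.*

Proof. Define $X_w$ as $V_w$ was defined. By induction on the length $|w|$,

$$X_w=\gamma^{|w|}V_w+\sum_{|w'|<|w|}a_{ww'}(t)V_{w'}+\big(\text{a symbol of order }(|w|+1)\alpha\big),$$

where $a_{ww'}$ is a finite combination of powers $t^{-s}$ with $s\ge|w|\alpha$. The middle terms come from $\partial_t$.

This relation is triangular. Hence at $t=n$ the fields $\tilde X_w=\gamma^{-|w|}X_w$, $|w|\le r$, are uniformly smooth and span $\mathbb R^d$ uniformly on $K'$. Choose $d$ of them whose determinant at $x$ is bounded away from zero. The inverse function theorem, applied to $\tau\mapsto\exp(\sum\tau_i\tilde X_{w_i})x$, gives a uniformly smooth inverse $\tau(x')$ on a ball of fixed radius, with $\tau(x)=0$.

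Now $\pi(b_w)=\mu_w\tilde X_w$, where $\mu_w\ge(\sqrt N\gamma_n)^{|w|}$, so $1/\mu_w=O(\varepsilon^{-3r})$. Take $h=\sum_i\tau_ib_{w_i}/\mu_{w_i}$. ◁

For a smooth function $\Psi$ on a coset $G_t$, let $\|\Psi\|_j$ be the supremum of $|h_1\cdots h_i\Psi|$ over the coset, over $0\le i\le j$, and over unit vectors $h_1,\dots,h_i\in G_0$. The walk has no density. The next theorem shows that it still turns smoothness at the small scale $\delta$ into smoothness at scale one, up to a very small error.

**Theorem 3.1** *Let $\Psi$ be a function on $G_L$ with $\|\Psi\|_j=O(\delta^{-j})$ for each $j$. Then, uniformly in $h\in G_0$,*

$$\mathbb E\,\Psi(hS)=\sigma(h)+O(\delta^L),$$

*where $\|\sigma\|_j=O(1)$ for each $j$.*

Proof. Let $Z_t\in G_t$ be the left-invariant diffusion with generator $b_0+\frac12\sum_{a\ge1}b_a^2$ and $Z_0=0$. Put

$$P_1\Psi(g)=\mathbb E\Psi(gs_1),\qquad Q_1\Psi(g)=\mathbb E\Psi(gZ_{\varepsilon^2}),$$

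and let $P=P_1^N$, $Q=Q_1^N$ and $R=P-Q$. These operators carry functions on one coset to functions on another. We need three estimates.

First, $P_1^i$ and $Q_1^i$ are bounded on each norm $\|\cdot\|_j$, uniformly for $i\le LN$. Indeed, right translation by $g$ increases this norm by a factor of at most $(1+\|\mathrm{Ad}\,g^{-1}\|)^j$. For the walk, $\mathrm{Ad}\,s_1^{-1}$ is the identity, plus a centered term of size $O(\varepsilon)$, plus $O(\varepsilon^2)$. Therefore

$$\mathbb E|\mathrm{Ad}(s_1^{-1})v|^{2j}\le(1+C\varepsilon^2)|v|^{2j},$$

and independence bounds the moments of the products. For $Z_t$ with $t\le L$, the coordinates are linear combinations of iterated Stratonovich integrals and have bounded moments of every order.

Second,

$$\|R\Psi\|_j\le C\varepsilon\|\Psi\|_{j+3}.\qquad(5)$$

To see this, factor $s_1=h\,(\varepsilon^2b_0)$ and $Z_{\varepsilon^2}=h'\,(\varepsilon^2b_0)$ in the group, with $h,h'\in G_0$. By Brownian scaling,

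$$h=\varepsilon\sum\theta^ab_a+O(\varepsilon^3),\qquad h'=\varepsilon\sum W^ab_a+\varepsilon^2A+O(\varepsilon^3),$$

where $W$ is standard Gaussian, $A$ is a centered Lévy area, and the remainders have this size in every $L^q$, $q<\infty$. So the first two moments of $h$ and $h'$ agree up to $O(\varepsilon^3)$.

Consider a left-invariant derivative in $g$, of order at most $j$, of $\Psi(gh(\varepsilon^2b_0))$. Its first three derivatives in $h$ are bounded by $\|\Psi\|_{j+3}$ times a polynomial in $|h|$. Taylor's formula gives $\|(P_1-Q_1)\Psi\|_j\le C\varepsilon^3\|\Psi\|_{j+3}$. Now (5) follows from the first estimate and

$$R=\sum_{i<N}P_1^i(P_1-Q_1)Q_1^{N-1-i}.$$

Third,

$$\|Q\Psi\|_j\le C\|\Psi\|_0.\qquad(6)$$

By left invariance it suffices to bound the derivatives at $0$, for $\Psi$ on $G_1$. For $g\in G_t$ with $t<1$, put $u(g)=\mathbb E\Psi(gZ_{1-t})$. Then $|u|\le\|\Psi\|_0$, and the Markov property gives $(b_0+\frac12\sum b_a^2)u=0$. Hörmander's theorem [10] states that all distribution solutions of such an equation are smooth if the fields and their iterated brackets span every tangent space. This holds because the $b_a$ generate $G$. By the closed graph theorem, restriction maps the bounded solutions continuously into $C^j$ of a small closed ball around $0$. This proves (6).

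Finally,

$$P^L=R^L+\sum_{i=0}^{L-1}P^{L-1-i}QR^i.$$

By (5), $\|R^i\Psi\|_0=O((\varepsilon\delta^{-3})^i)=O(\delta^i)$. So the first term contributes $O(\delta^L)$. By (6) and the first estimate, the sum applied to $\Psi$ is bounded in every norm. ◁

## 4 Prove Semicontinuity of $\mathbb P_{n,x}(E)$ with Induction

We first describe $E$ through blurred observations of the run. We then treat one block, and pass to infinitely many blocks by backward induction.

### 4.1 Blurred observations determine $E$

Let $n_1=1$ and $n_{k+1}=n_k+LN_k$, where a subscript $k$ means that (2) is evaluated at $n_k$. Let $\rho$ be a smooth even probability density supported in the unit ball of $\mathbb R^d$, and put $\rho_s=s^{-d}\rho(\cdot/s)$. Define

$$y_k=x_{n_k}+\varepsilon_k\zeta_k,$$

where the $\zeta_k$ have density $\rho$ and are independent of each other and of the run. They do not affect the algorithm.

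For $n_k\le n<n_{k+1}$ we have $|x_n-y_k|=O(n^{-\alpha/4})$. Hence the indicator of an asymptotic event is a Borel function of any tail of $(y_k)$.

For a bounded Borel function $f(x,y)$, put

$$\mathcal T_kf(x)=\mathbb E_{n_k,x}\,f(x_{n_{k+1}},y_{k+1}).$$

Choose a smooth signed kernel $\kappa$ supported in the unit ball of $G_0$, with integral one and vanishing moments of degrees $1,\dots,L-1$. Let $\kappa_\delta$ be its Euclidean rescaling to radius $\delta$, again with integral one. Define the mollifier

$$\mathcal M_kf(x)=\int_{G_0}(f*\rho_{\nu_k})(x\cdot h)\,\kappa_{\delta_k}(h)\,dh,$$

using the action of block $k$. It acts only on the variable $x$, and it fixes functions that do not depend on $x$.

### 4.2 $\mathcal M_kF\approx F$ after one block

**Lemma 4.1** *Let $f(x,y)$ be Borel, with $|f|\le2$ and $f=0$ for $y\notin K$. Put $F=\mathcal T_k\mathcal M_{k+1}f$. For large $k$, on every ball of radius $c_0\varepsilon_k^{3r}$ there is a smooth $\tilde F$ with*

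$$F=\tilde F+O(\delta_k^L),\qquad|D^j\tilde F|=O(\varepsilon_k^{-3rj})\quad(j\ge0).\qquad(7)$$

*Moreover, $\|\mathcal M_kF-F\|_\infty=O(\delta_k^L)$. The constants do not depend on $f$.*

Proof. We drop the subscript $k$. Replacing $N_{k+1}$ by $N_k$ in the definition of $\pi$ amounts to a linear automorphism of $G$ that tends to the identity. So $\mathcal M_{k+1}$ can be written with the action of block $k$, applied at time $n_{k+1}$, and a kernel $\kappa'$. This kernel is supported in $|h'|\le2\delta$, and its derivatives of order $j$ have $L^1$ norm $O(\delta^{-j})$. Let $\bar f$ be the convolution of $f$ with $\rho_{\nu_{k+1}}$ in the first variable.

Fix $x$. Choose $\chi\in C_c^\infty(G)$, independent of $k$, that equals one at every possible value of $\Delta_\varepsilon(hS)$ with $h\in G_0$ and $|h|\le1$. For $g\in G_L$ put

$$\Psi(g)=\chi(\Delta_\varepsilon g)\iint\rho_{\varepsilon_{k+1}}(y-x\cdot g)\,\bar f\big(x\cdot(gh'),y\big)\,\kappa'(h')\,dh'\,dy.$$

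We claim that $\|\Psi\|_j=O(\delta^{-j})$. Derivatives of the cutoff are bounded. Derivatives of the factor $\rho$ are bounded in $L^1(dy)$, by Lemma 3.2. The factor $\bar f$ need not be differentiated at all, because for $b\in G_0$ and bounded $\phi$,

$$\int\phi(gbh')\kappa'(h')\,dh'=\int\phi(gh')\kappa'(b^{-1}h')\,dh'.$$

This moves the derivatives onto $\kappa'$ and proves the claim.

The function $\bar f$ has Lipschitz constant $O(1/\nu)$ in $x$, and translation of $\rho_{\varepsilon_{k+1}}$ is $O(1/\varepsilon)$-Lipschitz in $L^1$. Hence (3) and (4) give, for $h\in G_0$ with $|h|\le1$,

$$F(x\cdot h)=\mathbb E\Psi(hS)+O(\varepsilon^{M-1}/\nu).$$

Since $\varepsilon^{M-1}/\nu=\varepsilon^L$, Theorem 3.1 yields

$$F(x\cdot h)=\sigma_x(h)+O(\delta^L),\qquad(8)$$

where the derivatives of $\sigma_x$ of each order are bounded on the unit ball, uniformly in $x$.

For a ball centered at $x\in K'$, Lemma 3.3 gives (7) with $\tilde F(x')=\sigma_x(h(x'))$. For $x\notin K'$ take $\tilde F=0$, since $F$ vanishes outside an $O(\varepsilon)$-neighborhood of $K$.

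Because $\nu\varepsilon^{-3r}=\varepsilon^L$, Eq. (7) implies $F*\rho_\nu=F+O(\delta^L)$. By (8) and the vanishing moments of $\kappa$,

$$\mathcal M_kF(x)=\int\sigma_x(h)\kappa_\delta(h)\,dh+O(\delta^L)=\sigma_x(0)+O(\delta^L)=F(x)+O(\delta^L).$$

◁

### 4.3 The errors are summable

Let $\phi(y_{k+1},y_{k+2},\dots)$ be a Borel function with values in $[0,1]$ that vanishes unless all of its arguments lie in $K$. It may have finitely or infinitely many arguments. Put $v(x)=\mathbb E_{n_k,x}\phi$.

**Lemma 4.2** *Let $k$ be large. If $\phi$ has finitely many arguments, then $v$ satisfies (7) with the error $O(n_k^{-p})$ in place of $O(\delta_k^L)$. In all cases,*

$$|v(x)-v(x')|\le C\big(n_k^r|x-x'|+n_k^{-p}\big).\qquad(9)$$

*The constants and the threshold for $k$ do not depend on $\phi$.*

Proof. Suppose first that the last argument is $y_l$. Put $v_l=F_l=\phi$, viewed as functions that are constant in $x$. For $k\le j<l$ define

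$$v_j=\mathcal T_jv_{j+1},\qquad F_j=\mathcal T_j\mathcal M_{j+1}F_{j+1},$$

with $y_{k+1},\dots,y_j$ held as parameters. By the Markov property, $v_k=v$. Each $F_j$ with $j>k$ vanishes for $y_j\notin K$.

Since $\mathcal T_j$ is an expectation,

$$\|F_j-v_j\|_\infty\le\|F_{j+1}-v_{j+1}\|_\infty+\|\mathcal M_{j+1}F_{j+1}-F_{j+1}\|_\infty.$$

The last term is zero for $j=l-1$. Otherwise it is $O(\delta_{j+1}^L)$ by Lemma 4.1, provided that $|F_{j+2}|\le2$. Backward induction gives

$$\|F_j-v_j\|_\infty\le C\sum_{i>j}\delta_i^L=O(n_k^{-p}).$$

For large $k$ this is at most one, so the bound $|F_j|\le2$ is maintained. Applying (7) to $F_k$ proves the first assertion. It implies (9), because $\varepsilon_k^{-3r}\le n_k^r$ and $0\le v\le1$.

Now let $\phi$ have infinitely many arguments. Take its conditional expectations given finitely many of them, under the average of the laws of the observations from $x$ and from $x'$. These satisfy the same hypotheses and converge to $\phi$ in $L^1$ of both laws. So (9) passes to the limit. ◁

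### 4.4 Summary

We can now prove Theorem 2.1.

(a) For large $k$ put

$$w_k(x)=\mathbb P_{n_k,x}(E,\ y_j\in K\text{ for all }j\ge k).$$

On this event the run stays in $K'$, so $w_k$ is the same for the original fields and the cut-off fields. For every $l>k$,

$$w_k(x)=\mathbb E_{n_k,x}\Big[v(x_{n_l})\prod_{j=k}^l(1_K*\rho_{\varepsilon_j})(x_{n_j})\Big],$$

where $v(x)=\mathbb P_{n_l,x}(E,\ y_j\in K\text{ for all }j>l)$. By Section 4.1, $v$ satisfies (9) at index $l$. The product and $x_{n_l}$ are continuous in the start, uniformly in the data. So the oscillation of $w_k$ at any point is $O(n_l^{-p})$. Letting $l\to\infty$ shows that $w_k$ is continuous.

Return to the original fields, and give a stopped run the value zero. Survival up to a fixed time is an open condition on the start. By Fatou's lemma, $x\mapsto\mathbb E_{n,x}w_k(x_{n_k})$ is lower semicontinuous. The limit set of each run in $E$ lies in the interior of some member $K$ of a compact exhaustion of $\mathcal H$. Hence

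$$\mathbb P_{n,x}(E)=\sup_K\ \sup_{k\text{ large}}\mathbb E_{n,x}w_k(x_{n_k}),$$

which is lower semicontinuous.

(b) The event $\mathcal B\setminus E$ is also asymptotic. We have $\mathbb P_{n,x'}(E)\le1-\mathbb P_{n,x'}(\mathcal B\setminus E)$, with equality at $x'=x$. So (a) also gives upper semicontinuity at $x$.

(c) Let $K$ be a compact neighborhood in $\mathcal H$ of the confining set. For large $k$ and $x\in W$, we have $\mathbb P_{n,x}(E)=\mathbb E_{n,x}v(x_{n_k})$, with $v$ as in Section 4.3.

Since $\alpha=1$, differentiating (1) and using induction on $i$ shows that the $i$-th derivative of $x\mapsto x_{n_k}$ is $O(n_k^{C_1i})$. The exponent $C_1$ depends only on $c$ and the Lipschitz constant of the update fields. Put $q=C_1+r$, which does not depend on $p$.

Suppose that $\phi$ has finitely many arguments and that $n_k^q|\eta|$ is small. By Lemma 4.2 and the chain rule, the $j$-th finite difference of $\mathbb E_{n,x}v(x_{n_k})$ with increment $\eta$ is

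$$O\big((n_k^q|\eta|)^j+n_k^{-p}\big).$$

This bound involves only $j+1$ starts, so it extends to general $\phi$ as (9) did. Take $p=qj$ and $n_k\asymp|\eta|^{-1/(2q)}$, which is possible because $n_{k+1}/n_k\to1$. The bound becomes $O(|\eta|^{j/2})$.

A continuous function whose $j$-th differences are locally $O(|\eta|^s)$, with $0<s<j$, has continuous derivatives of all orders less than $s$ [19]. As $j$ is arbitrary, (c) follows. ◁

## 5 Prove Avoidance of Equilibria from Every Start

We first reduce Theorem 2.2 to compactly supported fields. Suppose that $\mathbb P_{n,x}(E_B)>0$. By the Markov property there is a compact $K\subset\mathcal H$ with the following property: at every late time there is a start from which, with positive probability, the run stays in $K$ and converges to a point of $B\cap\operatorname{int}K$. Likewise, the basin of $B$ has positive measure exactly when, for some such $K$, the solutions from a set of positive measure stay in $K$ and converge to points of $B\cap\operatorname{int}K$.

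Neither statement is affected by a cutoff equal to one near $K$. We may therefore assume that the fields have compact support. We may also start so late that every step is a diffeomorphism of $\mathbb R^d$.

For a fixed data sequence, let $\Omega_n$ be the set of starts at time $n$ whose runs converge to a point of $B$. The event $E_B$ is asymptotic and contained in $\mathcal B$. Theorem 2.1(a) and Fubini's theorem give

$$\mathbb P_{n,x}(E_B)=0\text{ for every }x\quad\Longleftrightarrow\quad\Omega_n\text{ is almost surely a null set}.\qquad(10)$$

It remains to study $\Omega_n$.

### 5.1 The algorithm is close to the flow

Put $m_k=2^k$ and $T=c\log2$ if $\alpha=1$. Otherwise put $m_k=\lceil k^{1/(1-\alpha)}\rceil$ and $T=c/(1-\alpha)$. Let $f_k$ be the random map from $x_{m_k}$ to $x_{m_{k+1}}$, and let $f$ be the time-$T$ flow of $V_0$.

**Lemma 5.1** *Almost surely, $\|f_k-f\|_{C^1}=O(m_k^{-\alpha/3})$. Between these two times, the run stays within the same distance of the solution issued from $x_{m_k}$.*

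Proof. Between $m_k$ and $m_{k+1}$, we have $\sum\gamma_j=T+O(m_k^{-\alpha})$ and $\sum\gamma_j^2=O(m_k^{-\alpha})$. By the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma, all partial sums of $\gamma_j\xi_j$ over this range are $O(m_k^{-\alpha/3})$.

The run has bounded total variation over the range. Summation by parts gives the same bound for the partial sums of $\gamma_j\xi_j^aV_a(x_j)$, uniformly in the start. Gronwall's inequality gives the uniform estimate.

The state and its Jacobian matrix $J$ together obey a recursion of the same form, with fields $(V_a(x),DV_a(x)J)$. Since $J$ stays bounded over the range, the same argument applies to it. ◁

### 5.2 Linearly unstable equilibria are avoided

We prove Theorem 2.2(a) by the usual cone argument. Let $x^*\in B$ and $A=Df(x^*)$. Split $\mathbb R^d=E^+\oplus E^-$ according to whether the eigenvalues of $A$ have modulus greater than one or not. Then $E^+\ne\{0\}$.

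Choose $\eta>0$ and a norm $|v|=\max(|v^+|,|v^-|)$ such that

$$|Av^+|\ge(1+4\eta)|v^+|,\qquad|Av^-|\le(1+\eta)|v^-|.$$

There is a deterministic ball $U$ around $x^*$ on which $f_k-A$ is $\eta$-Lipschitz for all large $k$.

If the difference of two orbits in $U$ satisfies $|v^+|\ge|v^-|$, this inequality persists, and $|v^+|$ grows by a factor of at least $1+3\eta$ with each map. So the points whose orbits remain in $U$ from a given late time lie on a Lipschitz graph over $E^-$, which is a null set. Countably many such balls cover $B$, and diffeomorphisms preserve null sets. Hence $\Omega_n$ is null, and (10) applies. ◁

### 5.3 The basin decides when $\gamma_n=c/n$

The next lemma combines exponential shadowing [20, Section 8] with a volume comparison in the manner of [21].

**Lemma 5.2** *Let $f$ be a $C^2$ diffeomorphism of $\mathbb R^d$, and let $B$ be a Borel set of its fixed points. Let $(f_k)$ and $(f_k')$ be sequences of diffeomorphisms with*

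$$\|f_k-f\|_{C^1}+\|f_k'-f\|_{C^1}=O(\vartheta^k),\qquad0<\vartheta<1.$$

*If the $(f_k)$-orbits from a set of positive measure converge to points of $B$, the same holds for $(f_k')$.*

Proof. Let $x^*\in B$ and $A=Df(x^*)$. Choose $\beta\in(\vartheta,1)$ that is not the modulus of an eigenvalue of $A$. On finite sequences use the norm $\|w\|=\max_k\beta^{-k}|w_k|_\infty$. The map $(w_k)_{0\le k\le l}\mapsto(w_{k+1}-Aw_k)_{0\le k<l}$ has the right inverse

$$w_k=\sum_{j<k}A^{k-1-j}\Pi_-e_j-\sum_{j\ge k}A^{k-1-j}\Pi_+e_j,$$

where $\Pi_-$ and $\Pi_+$ are the spectral projections for moduli below and above $\beta$. Its norm is bounded independently of $l$. By a Neumann series, there is a ball $U$ around $x^*$ such that, for any points $x_k\in U$, the operator

$$(\mathcal Lw)_k=w_{k+1}-Df(x_k)w_k$$

has a uniformly bounded right inverse $\mathcal G$.

Countably many such balls cover $B$. For one of them, at every late time, there is a compact set $\Lambda$ of positive measure whose $(f_k)$-orbits stay in $U$ and converge to points of $B$. Fix a small $\eta>0$. Take the time so late that, after renaming it $0$, both sequences of maps are within $\eta^2\beta^k$ of $f$ in $C^1$.

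For $x\in\Lambda$ with orbit $(x_k)_{k\le l}$, define three sets.

- $B_l(x)$ consists of the points whose $(f_k)$-orbit is within $\eta$ of $(x_k)$ in the norm $\|\cdot\|$.
- $B_l'(x)$ consists of the points whose $(f_k')$-orbit is within $\eta/2$ of $(x_k)$.
- $C_l(x)=\{w_0:\mathcal Lw=0,\ \|w\|\le\eta\}$.

We compare their volumes. Put $g(w)_k=f_k'(x_k+w_k)-x_{k+1}-Df(x_k)w_k$. For $\|w\|\le\eta$ we have $\|g(w)\|\le C\eta^2$, and the $k$-th diagonal block of $Dg$ has norm at most $C\eta\beta^k$.

Let $\Theta(w)=w-\mathcal Gg(w)$. For small $\eta$, this map is injective on the $\eta$-ball and sends it into the $2\eta$-ball. By the contraction principle, the image of the $\eta/2$-ball contains the $\eta/4$-ball. Also $\mathcal L\Theta(w)=\mathcal Lw-g(w)$, so $(x_k+w_k)$ is an $(f_k')$-orbit exactly when $\mathcal L\Theta(w)=0$.

On these orbits, the map $w_0\mapsto\Theta(w)_0$ has Jacobian $\det D\Theta$. To see this, use the coordinates $(w_0,\mathcal Lw-g(w))$ in the domain and $(w_0,\mathcal Lw)$ in the range. Both changes of coordinates are triangular with determinant one, and in them $\Theta$ fixes the second component.

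Now $\det D\Theta=\det(I-\mathcal K)$ with $\mathcal K=Dg\,\mathcal G$. In the coordinates $\beta^{-k}w_k$, each row of $\mathcal K$ in block $k$ has $\ell^1$ norm at most $C\eta\beta^k$. So the absolute values of all entries of $\mathcal K$ sum to at most $C'\eta$, independently of $l$. It follows that $|\operatorname{tr}\mathcal K^j|\le(C'\eta)^j$, and the Jacobian lies in $[1/2,2]$ for small $\eta$.

Hence $|B_l'(x)|\ge\frac12\,4^{-d}|C_l(x)|$. The same argument with $f_k$ in place of $f_k'$ gives $|B_l(x)|\le2\cdot2^d|C_l(x)|$. Thus

$$|B_l(x)|\le4\cdot8^d\,|B_l'(x)|.$$

Choose a maximal family in $\Lambda$ whose orbits up to time $l$ are more than $\eta$ apart. The corresponding sets $B_l$ cover $\Lambda$, and the sets $B_l'$ are disjoint. Therefore $\Lambda_l'=\bigcup_{x\in\Lambda}B_l'(x)$ has measure at least $|\Lambda|/(4\cdot8^d)$.

The sets $\Lambda_l'$ are compact and decreasing, so their intersection has positive measure. By compactness of $\Lambda$, the $(f_k')$-orbit of each point of the intersection stays within $\eta\beta^k$ of a single orbit from $\Lambda$ for all $k$. It therefore converges to a point of $B$. ◁

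When $\alpha=1$, Lemma 5.1 gives the rate $\vartheta=2^{-1/3}$. Apply Lemma 5.2 in both directions to the random sequence $(f_k)$ and the constant sequence $(f)$. Almost surely, $\Omega_n$ is null if and only if the basin of $B$ is null. With (10), this proves Theorem 2.2(b). ◁

### 5.4 The bracket condition in PCA and SGD

**PCA.** Let $u$ be uniform on the vectors $(3,0,\pm1)$, $(0,2,\pm1)$ and their negatives. The covariance matrix is $\operatorname{diag}(9/2,2,1)$. At the wrong equilibrium $2e_2$ of CCIPCA,

$$DV_0=\operatorname{diag}(5/4,-1,-1/2).$$

The noise fields are spanned by $W_i(v)=A_iv/\|v\|$, where

$$A_1=e_1e_3^T+e_3e_1^T,\qquad A_2=e_2e_3^T+e_3e_2^T,\qquad A_3=\operatorname{diag}(9/2,-2,0).$$

Their values at $2e_2$ are $0$, $e_3$ and $-2e_2$. The only unstable direction, $e_1$, receives no noise, so the excitation hypotheses of [3][4][5] fail. However, $[W_2,W_1](2e_2)=e_1/2$. By Theorem 2.2(a), this equilibrium is avoided from every start.

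**SGD.** Let $J$ be any smooth objective. Split it into three sample losses $J+\xi^1J_1+\xi^2J_2$, with $\xi$ uniform on the vertices of a centered equilateral triangle of circumradius $\sqrt2$. The noise has rank at most two, whatever the dimension. The following is a gradient version of a theorem of Lobry [22].

**Lemma 5.3** *For a residual set of pairs $(J_1,J_2)$ in the Whitney $C^\infty$ topology, $\mathcal H=D$ for every $J$.*

Proof. Here $V_a=-\nabla J_a$ for $a=1,2$. Suppose that $e=V_1(x)\ne0$. Then

$$(\operatorname{ad}V_1)^jV_2(x)=-D^{j+1}J_2(x)[e,\dots,e,\,\cdot\,]+\text{terms with lower derivatives of }J_2.$$

The first term can be any vector. So the vectors with $j=1,\dots,2d$ define a submersion from this open part of the jet space to the $d\times2d$ matrices. The matrices of rank less than $d$ form finitely many submanifolds of codimension at least $d+1$. The case $V_2(x)\ne0$ is symmetric, and the condition $V_1(x)=V_2(x)=0$ has codimension $2d$. By Thom's jet transversality theorem, the jets of a residual set of pairs miss all these submanifolds, since their codimensions exceed $d$. ◁

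For such a splitting and the gain $c/n$, Theorem 2.2(b) applies to every Borel set of critical points of $J$. Any such set that gradient flow avoids from almost every start is almost surely avoided by SGD from every start. No condition on the Hessian is needed.

## 6 Conclusions

For the algorithm (1) under assumptions 1–3, the probability of each asymptotic event in $\mathcal B$ is lower semicontinuous in the starting point. It is continuous where $\mathcal B$ has probability one, and smooth for the gain $c/n$ when the runs are confined to a compact subset of $\mathcal H$. Where the bracket condition holds, the sampling of the data thus does the work of a random start, even for a finite data set. For the gain $c/n$, this justifies the passage from a null basin of the differential equation to almost sure avoidance by the algorithm.

The results do not show that runs are bounded. They also say nothing about limits at which the bracket condition fails, such as a common zero of all the update fields.
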